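\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The sharp threshold for recovering the dimension\\ of a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the dimension $d$ can be recovered from one sample of the spherical random geometric graph $G(n,p,d)$. For $n^{-1+c}\le p\le n^{-c}$ we find a phase transition at $d_*=2np\log(1/p)$. From polylogarithmic dimensions up to $d_*$, counting signed cycles recovers $d$ exactly. At any larger constant multiple of $d_*$, the graphs of dimensions $d$ and $d+1$ are contiguous. More generally, we give an asymptotically exact formula for the total variation distance between $G(n,p,d)$ and $G(n,p,d')$, and we show that above the threshold the signed cycle counts determine the likelihood ratio. Near the threshold both models are far from the Erd\H{o}s--R\'enyi graph, so the proof compares them directly, by writing the effect of one extra dimension as a sum over self-avoiding walks.
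\end{abstract}

\section{Introduction}

Before a network can be embedded in a latent space, one has to decide how many dimensions that space should have. This paper determines how much a single sparse graph reveals about that number.

Let $X_1,\dots,X_n$ be independent uniform points of $\mathbb S^{d-1}$. The graph $G(n,p,d)$ joins $i$ and $j$ when $\ip{X_i}{X_j}\ge t_{p,d}$, where $t_{p,d}$ makes the edge probability equal to $p$. We write $P_d$ for its law, $\E_d$ for the corresponding expectation, and $P_\infty$ for the law of the Erd\H{o}s--R\'enyi graph $G(n,p)$. Bubeck, Ding, Eldan and R\'acz \cite{BDER} introduced the problem of testing $P_\infty$ against $P_d$. In their last section they turned to dimension estimation, which comes down to testing
\[
H_0: G\sim P_d \qquad\text{against}\qquad H_1: G\sim P_{d'} .
\]
The hardest case is $d'=d+1$.

The usual tools for lower bounds do not apply to this problem. At the relevant dimensions both hypotheses are nearly singular with respect to $G(n,p)$, which therefore cannot serve as a reference measure. Comparing the latent Gram matrices does not help either: in a sparse graph the relevant dimensions are smaller than $n$, so the two matrices have different ranks.

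The answer is expressed through signed cycles. Let $A$ be the adjacency matrix and let $N_k$ be the number of $k$-cycles in the complete graph on $n$ vertices. For a cycle $C$, and for $k\ge3$, put
\[
\chi_C=\prod_{e\in C}(A_e-p),\qquad Y_k=\frac1{\sqrt{N_kp^k}}\sum_{C\text{ of length }k}\chi_C .
\]
Up to normalization, $Y_3$ is the signed triangle count of \cite{BDER}. Define
\[
d_*=2np\log(1/p),\qquad \lambda_d=\frac{d_*}{d},\qquad \mu_k(d)=\frac{d\,\lambda_d^{k/2}}{\sqrt{2k}},\qquad \mu_k(\infty)=0 .
\]
Heuristically, each of the $d$ coordinates adds a rank-one signal to $A$ and contributes $\lambda_d^{k/2}/\sqrt{2k}$ to the mean of $Y_k$. An extra dimension adds one such signal and slightly weakens all the others. We prove that, for testing between two dimensions, the whole graph is worth exactly as much as independent observations $N(\mu_k(d),1)$, $k\ge3$.

\subsection{Related work}

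The closest results concern $p=1/2$. In that case signed triangles recover the dimension when $d\ll n$ \cite{BDER}, and Eldan's comparison of Wishart matrices \cite{Eldan} shows that consecutive dimensions are indistinguishable when $d\gg n$. For fixed $d$, estimators were given by Araya and De Castro \cite{AD} and by Atamanchuk, Devroye and Lugosi \cite{ADL}. The latter ask for the exact tradeoff between edge density and the sample size needed to estimate $d$. Recovery of the latent positions in sparse high-dimensional graphs is studied in \cite{FZ}.

Much more is known about testing against $G(n,p)$. The high-dimensional model goes back to \cite{DGLU}, and the threshold for constant $p$ is $d\asymp n^3$ \cite{BDER}. After progress in \cite{BBN,LMSY}, the threshold $d\asymp(np\log(1/p))^3$ was established for $p\ge n^{-1/5}\mathrm{polylog}(n)$ by Hunter, Milojevi\'c and Sudakov \cite{HMS}, and for all polynomially growing degrees by Du, Mao, Sun, Wu and Xu \cite{DMSWX1,DMSWX2}. The limiting total variation distance in the critical window was found for Wishart matrices by R\'acz and Richey \cite{RR}, and for graphs with constant $p$ by Mao and Wee \cite{MW}. Expected signed subgraph counts are estimated in \cite{BB}. In all of these testing results, one of the two hypotheses has independent entries.

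The idea that cycle counts can determine a likelihood ratio comes from random regular graphs \cite{Janson} and stochastic block models \cite{MNS}. Signed cycles were used for this purpose by Banerjee \cite{Ban} and by Banerjee and Ma \cite{BM}. Those works suggested the form of our answer. Their proofs compute the second moment of the likelihood ratio, which we cannot do here. We also use several classical devices: Stein kernels \cite{Stein}, Hoeffding's decomposition \cite{Hoeffding}, and symmetrization by a ghost sample.

\subsection{Contributions and content of the paper}

Throughout the paper $c\in(0,1/2)$ is fixed, $n\to\infty$, and
\begin{equation}\label{eq:p}
n^{-1+c}\le p\le n^{-c}.
\end{equation}
Our first theorem locates the threshold for exact recovery.

\begin{theorem}\label{th:threshold}
\begin{enumerate}
\item[(a)] For every fixed $k\ge3$ there is an estimator $\hat d_k$, depending on the graph only through $Y_k$, such that
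\[
\max_{\log^{100}n\le d\le d_*}P_d(\hat d_k\ne d)\le\frac{32k}{(k-2)^2}+o(1).
\]
Hence, if $k\to\infty$ slowly enough, the dimension is recovered with probability tending to one.
\item[(b)] If $d_*/d\to\lambda\in(0,1)$, then $P_d$ and $P_{d+1}$ are mutually contiguous and
\[
\TV(P_d,P_{d+1})\to2\Phi\Big(\tfrac12\sqrt{\mathcal I(\lambda)}\Big)-1,\qquad
\mathcal I(\lambda)=\sum_{k\ge3}\frac{(k-2)^2}{8k}\lambda^k ,
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

Signed triangles account only for the first term, $\lambda^3/24$, of $\mathcal I(\lambda)$. That term has no singularity at $\lambda=1$, so the transition is caused by long cycles. The limit in part (b) is a special case of a formula for arbitrary pairs of dimensions. Let
\[
\Delta(d,d')=\Big(\sum_{k\ge3}\big(\mu_k(d)-\mu_k(d')\big)^2\Big)^{1/2}\in[0,\infty].
\]

\begin{theorem}\label{th:TV}
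Uniformly over $\log^{100}n\le d<d'\le\infty$,
\[
\TV(P_d,P_{d'})=2\Phi\big(\Delta(d,d')/2\big)-1+o(1).
\]
\end{theorem}

For $d'=\infty$ the right side is $2\Phi\big(\sqrt{d_*^3/(24d)}\big)-1+o(1)$. Thus, under \eqref{eq:p}, the detection threshold and its critical window form one endpoint of Theorem~\ref{th:TV}. The lower bounds in both theorems come from the following description of the likelihood ratio.

\begin{theorem}\label{th:LR}
Suppose that $\limsup\lambda_d<1$ and $\Delta(d,d')\to\Delta_0\in(0,\infty)$, where $d<d'\le\infty$. If $m\to\infty$ slowly enough, then under $P_d$
\[
\log\frac{P_{d'}(G)}{P_d(G)}=\sum_{k=3}^m\big(\mu_k(d')-\mu_k(d)\big)(Y_k-\E_dY_k)-\frac{\Delta_0^2}2+o_P(1),
\]
and this converges in law to $N(-\Delta_0^2/2,\Delta_0^2)$.
\end{theorem}

We do not treat constant $p$, bounded degrees, or dimensions below $\log^{100}n$. The exponent $100$ is not optimized.

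\medskip

In Section~\ref{sec:expansion} we connect $P_d$ to $P_{d+1}$ by a path of models in which every vertex has the same expected degree. Along this path, the derivative of the expectation of any function of the graph is an explicit sum over walks. Section~\ref{sec:upper} applies this to signed cycles and proves Theorem~\ref{th:threshold}(a).

Section~\ref{sec:walks} contains the main estimate: the closed walks with $k$ edges contribute at most about $\lambda_d^{k/2}$, for every bounded function. Losing a constant factor per edge would lose the threshold. To separate the contributions of different vertex sets at almost no cost, we add many ghost vertices. We then show that even the enlarged graph cannot resolve latent inner products on the small scale that matters for an edge. In Section~\ref{sec:lower} we identify the short walks with signed cycles and complete the proofs.

\section{An expansion for the effect of one more dimension}\label{sec:expansion}

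\subsection{Preliminary estimates}

Let $L=\log n$. Until Section~\ref{sec:conclude} we assume $L^{100}\le d\le n^4$. Asymptotic notation is uniform in all parameters except $c$ and those described as fixed, and $\tO$ hides a power of $L$. A quantity is \emph{negligible}, written $\negl$, if it is $O(e^{-bL^3})$ for every fixed $b$. We write $|H|$ for the number of edges of a graph $H$, and we put
\[
t=t_{p,d},\quad \eta=\frac1{dt},\quad r_0=\frac{L^3}{\sqrt d},\quad
\gamma=p\sqrt{\frac{2\log(1/p)}d},\quad \lambda=\lambda_d=\frac{n\gamma^2}p,\quad K=\lceil L^{5/4}\rceil .
\]

Let $f(r)\propto(1-r^2)^{(d-3)/2}$ be the density of $\ip{X_1}{X_2}$ and let $\Psi(r)=\int_r^1f$. We have $\Psi(r)\le e^{-dr^2/2}$ for $r\ge0$, and $f(r)\sim\sqrt{d/2\pi}\,e^{-dr^2/2}$ for $|r|\le r_0$. The usual Gaussian tail asymptotics then give, for bounded $u$,
\begin{equation}\label{eq:cap}
t\sim\sqrt{2\log(1/p)/d},\qquad \Psi(t+u\eta)\sim pe^{-u},\qquad f(t+u\eta)\sim d\gamma e^{-u}.
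\end{equation}
The last two relations also hold, at the same points, for the tails and densities in dimensions $d\pm1$. In particular $t_{p,d+1}=t+o(\eta)$.

Write $R_{ij}=\ip{X_i}{X_j}$ and $U_{ij}=\Psi(R_{ij})$, so that $U_{ij}$ is uniform on $[0,1]$. The off-diagonal entries of the Gram matrix $R$ of $k$ points have density
\[
g_k(R)=z_k(\det R)^{(d-k-1)/2},\qquad z_k=\prod_{j=1}^{k-1}\frac{\Gamma(d/2)}{\pi^{j/2}\Gamma((d-j)/2)};
\]
see \cite{Muirhead}. Call $R$ \emph{tame} if all these entries lie in $[-r_0,r_0]$.

\begin{lemma}\label{lem:gram}
Let $k\le L^2$. If $R$ is not tame, then $g_k(R)$ is negligible. On the tame set, the joint density of the variables $U_e$ is $1+o(1)$.
\end{lemma}
\begin{proof}
Stirling's formula gives $z_k\sim(d/2\pi)^{k(k-1)/4}\le e^{O(L^5)}$. Since $\det R\le1-R_e^2$ for every pair $e$, the first claim follows. For tame $R$ we have $\log\det R=-\sum_eR_e^2+O((kr_0)^3)$, and $d(kr_0)^3=o(1)$. Hence $g_k(R)\sim\prod_ef(R_e)$.
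\end{proof}

\subsection{The interpolation}

A uniform point of $\mathbb S^d$ can be written as $(\sqrt{1-\xi^2/d}\,X,\ \xi/\sqrt d)$. Here $X$ is uniform on $\mathbb S^{d-1}$, and $\xi$ is independent of $X$ with density proportional to $(1-\xi^2/d)^{(d-2)/2}$. Let $\rho$ be this density conditioned on $|\xi|\le L^3$. Give each vertex an independent \emph{mark} $\xi_i\sim\rho$, and put $y_i=(X_i,\xi_i)$. For a symmetric kernel $\kappa$ and $\theta\in[0,1]$, let $Q_\theta$ be the law of the graph
\[
A_{ij}=\one\{U_{ij}\le q_{ij}\},\qquad q_{ij}=p+\theta\kappa(\xi_i,\xi_j).
\]
Thus $Q_0=P_d$. Expectations without a subscript refer to this model.

\begin{lemma}\label{lem:kernel}
There is a smooth symmetric $\kappa$ such that $\TV(Q_1,P_{d+1})$ is negligible, $\int\kappa(\xi,\xi')\rho(\xi')\,d\xi'=0$ for every $\xi$, and
\begin{equation}\label{eq:kappa}
\partial_1\kappa(\xi,\xi')=\gamma\big(\xi'+o(1)(1+|\xi'|)\big),\qquad
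\kappa(\xi,\xi')=\gamma\big(\xi\xi'+o(1)(1+|\xi|)(1+|\xi'|)\big).
\end{equation}
\end{lemma}
\begin{proof}
In $G(n,p,d+1)$ the edge $ij$ is present when $U_{ij}\le q(\xi_i,\xi_j)$, where
\[
q=\Psi(T),\qquad T(\xi,\xi')=\frac{t_{p,d+1}-\xi\xi'/d}{\sqrt{(1-\xi^2/d)(1-\xi'^2/d)}} .
\]
On $[-L^3,L^3]^2$ we have $T=t+o(\eta)$ and $d\,\partial_1T=-(1+o(1))\xi'+o(1)$. By \eqref{eq:cap}, $\partial_1q$ satisfies the first estimate in \eqref{eq:kappa}.

By rotation invariance, the average of $q(\xi,\cdot)$ under the untruncated law of the mark is $p$. So $r(\xi)=\int q(\xi,\cdot)\rho-p$ is negligible. Moreover $r'=o(\gamma)$, since $\rho$ is symmetric. Set
\[
\kappa(\xi,\xi')=q(\xi,\xi')-p-r(\xi)-r(\xi')+\textstyle\int r\rho .
\]
This kernel has zero marginals and satisfies the first estimate. The second follows by integrating the first in $\xi$ and using the zero marginals. The total variation bound is a union bound over vertices and pairs.
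\end{proof}

We fix this kernel. Then $q_e=p+O(L^6\gamma)\sim p$, and the thresholds satisfy $\Psi^{-1}(q_e)=t+O(L^6/d)$. Also $\E[A_{ij}\mid y_i]=p$ exactly.

If $\int\phi\rho=0$, let $\mathcal S\phi(\xi)=\rho(\xi)^{-1}\int_\xi^{L^3}\phi\rho$. Then $\int\phi h\rho=\int(\mathcal S\phi)h'\rho$ for smooth $h$. For $|\zeta|\ge|\xi|$ we have $\rho(\zeta)/\rho(\xi)\le e^{-(\zeta^2-\xi^2)/4}$. Integrating over the tail on the side of $\xi$, we obtain
\begin{equation}\label{eq:stein}
|\phi|\le(1+|\xi|)^j\quad\Longrightarrow\quad|\mathcal S\phi|=O\big((1+|\xi|)^{j-1}\big),\qquad j=1,2 .
\end{equation}
For $\phi(\xi)=\xi$, direct integration shows that $\mathcal S\phi$ equals
\[
\varsigma(\xi)=1-\xi^2/d-(1-L^6/d)\rho(L^3)/\rho(\xi).
\]
This function takes values in $[0,1]$ and equals $1+o(1)$ on $[-L,L]$. In particular $\varsigma(\xi)=1+o(1)(1+|\xi|)$.

\subsection{Integration by parts along walks}

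Let $F$ be a real function of the graph. Let $D_eF$ be its value with $e$ present minus its value with $e$ absent, and let $D_H=\prod_{e\in H}D_e$. Suppose $H$ has its vertices in a set $S$ with $|S|\le L^2$, and $w$ is a function of the marks and the Gram matrix of $S$. We write
\begin{equation}\label{eq:palm}
\E[w\,\partial^HF]:=\E\Big[w\,D_HF\prod_{e\in H}\delta_0(U_e-q_e)\Big].
\end{equation}
The Dirac masses mean that, given the marks, we evaluate the joint density of $(U_e)_{e\subset S}$ at $U_e=q_e$ for $e\in H$, and integrate over the other coordinates.

A \emph{path} is a sequence $(i_1,\dots,i_k)$ of distinct vertices. A \emph{lasso} is a sequence $(i_1,\dots,i_k,i_a)$ that extends a path, with $a\le k-2$. Both are called walks, and for a walk $\sigma$ the symbol $\partial^\sigma$ refers to its edge set.

We attach weights to walks recursively, starting from $w_{(i,j)}=\frac12\kappa(\xi_i,\xi_j)$. Suppose that a path $\sigma$ ends with $i,j$ and has a weight of the form
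\begin{equation}\label{eq:form}
w_\sigma=\phi(\xi_j)+f(R_{ij})\ip\beta{X_j},\qquad \textstyle\int\phi\rho=0,\quad\beta\perp X_i,
\end{equation}
where $\phi$ and $\beta$ do not depend on $y_j$. Let $\Pi$ be the projection orthogonal to $X_i$ and $X_j$, and put
\begin{equation}\label{eq:field}
\alpha'=\mathcal S\phi(\xi_j),\qquad
\beta'=\frac{f(R_{ij})(1-R_{ij}^2)}{d-2}\,\Pi\beta-\alpha'\,\frac{\theta\,\partial_1\kappa(\xi_j,\xi_i)}{f(R_{ij})}\cdot\frac{X_i-R_{ij}X_j}{1-R_{ij}^2}.
\end{equation}
For $l\ne i,j$, the extension $\sigma l$ gets the weight
\begin{equation}\label{eq:next}
w_{\sigma l}=\alpha'\theta\,\partial_1\kappa(\xi_j,\xi_l)+f(R_{jl})\ip{\beta'}{X_l}.
\end{equation}
If $l$ is a new vertex, this again has the form \eqref{eq:form}, because $\kappa$ has zero marginals and $\beta'\perp X_j$.

\begin{lemma}\label{lem:ibp}
For a path as in \eqref{eq:form}, $\E[w_\sigma\partial^\sigma F]=\sum_{l\ne i,j}\E[w_{\sigma l}\partial^{\sigma l}F]$. Consequently
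\begin{equation}\label{eq:expansion}
\frac d{d\theta}\E F=\sum_{k=3}^K\ \sum_{\text{lassos }\sigma\text{ with }k\text{ edges}}\E[w_\sigma\partial^\sigma F]\ +\sum_{\text{paths }\sigma\text{ with }K\text{ edges}}\E[w_\sigma\partial^\sigma F].
\end{equation}
\end{lemma}
\begin{proof}
Add to each $q_e$ an independent noise with a smooth density supported in a short interval around $0$. The average of $F$ over the noise is a smooth function $\tilde F$ of the variables $W_e=q_e-U_e$. As the interval shrinks, $\E[w(\prod_{e\in H}\partial_{W_e})\tilde F]$ converges to \eqref{eq:palm}. Indeed, $g_k$ is bounded and continuous, and the conditional law of the edges not contained in $S$ is continuous in $R$ and in the thresholds. It therefore suffices to prove the identities for $\tilde F$, the second one in integrated form.

Fix all latent variables except $y_j$. Write $X_j=R_{ij}X_i+(1-R_{ij}^2)^{1/2}u$, where $u$ is uniform on the unit sphere of $X_i^\perp$, and use $(\xi_j,W_{ij},u)$ as coordinates. The function $h=(\prod_{e\in\sigma}\partial_{W_e})\tilde F$ is supported near $W_{ij}=0$. There the law of $y_j$ is $\rho(\xi_j)\,d\xi_j\,dW_{ij}\,du$, because $U_{ij}$ is uniform.

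Integrate the first term of $w_\sigma h$ by parts in $\xi_j$. When $W_{ij}$ and $u$ are held fixed,
\[
\frac{\partial R_{ij}}{\partial\xi_j}=-\frac{\theta\,\partial_1\kappa(\xi_j,\xi_i)}{f(R_{ij})},\qquad
\frac{\partial X_j}{\partial R_{ij}}=\frac{X_i-R_{ij}X_j}{1-R_{ij}^2}.
\]
For the second term use the spherical identity $\E_u[\ip\beta uh]=(d-2)^{-1}\E_u\ip{\Pi\beta}{\nabla_uh}$. Together these give $\E[w_\sigma h]=\E[vh]$, where $v=\alpha'\partial_{\xi_j}+\ip{\beta'}{\nabla_{X_j}}$ in the original coordinates.

By construction $vW_{ij}=0$, and $vW_{jl}=w_{\sigma l}$ for $l\ne i,j$. The chain rule gives the first identity. For \eqref{eq:expansion}, start from $\frac d{d\theta}\E\tilde F=\sum_{i\ne j}\E[w_{(i,j)}\partial_{W_{ij}}\tilde F]$ and iterate.
\end{proof}

Let $\Xi=1+\max_{i\in S}|\xi_i|$, where $S$ is the vertex set under consideration. Each fixed moment of $\Xi$ is $O(|S|)$. Weights are always evaluated where $U_e=q_e$ on the edges of the walk.

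\begin{lemma}\label{lem:weights}
A walk with $m\le K$ edges satisfies
\begin{equation}\label{eq:wbound}
|w_\sigma|\le O(m)\,\Xi^2\big((1+o(1))\gamma\big)^m .
\end{equation}
For fixed $k$ and tame $R$, the lasso $\sigma=(1,\dots,k,a)$ satisfies
\begin{equation}\label{eq:wasymp}
w_\sigma=\tfrac12\gamma^k\big[(\theta^{k-1}-\theta^a)\,\xi_1\xi_a+o(1)\,\Xi^3\big].
\end{equation}
\end{lemma}
\begin{proof}
Label the vertices in the order of the walk, and let $\alpha_j,\beta_j$ be the coefficients \eqref{eq:field} at vertex $j$, with $\beta_1=0$. By \eqref{eq:cap}, \eqref{eq:kappa} and \eqref{eq:stein},
\begin{gather*}
\alpha_2=\tfrac12\gamma\big(\xi_1\varsigma(\xi_2)+o(\Xi)\big),\qquad
\alpha_{j+1}=\theta\gamma\big(\varsigma(\xi_{j+1})+o(1)\big)\alpha_j,\\
|\beta_{j}|\le(1+o(1))\gamma|\beta_{j-1}|+O(\Xi|\alpha_j|/d).
\end{gather*}
Since $0\le\varsigma\le1$, induction and \eqref{eq:next} give \eqref{eq:wbound}.

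For tame $R$ the points are orthonormal up to $o(1)$. So for fixed $k$ the same recursions give
\[
\alpha_k=\tfrac12\gamma^{k-1}\big(\theta^{k-2}\xi_1+o(\Xi^2)\big),\qquad
\beta_k=-\frac{\gamma^{k-1}}{2d}\Big(\xi_1\sum_{j<k}\theta^j\xi_jX_j+o(\Xi^3)\Big).
\]
Substituting into \eqref{eq:next} with $l=a$ gives \eqref{eq:wasymp}.
\end{proof}

\section{Proof of Theorem~\ref{th:threshold}(a)}\label{sec:upper}

In this section $k\ge3$ is fixed. We work under $Q_\theta$ for general $\theta$, since the lower bound needs this.

\subsection{The expectation of $Y_k$}

\begin{lemma}\label{lem:mean}
Let $c_k(\theta)=k(\theta^{k-1}-\theta)$. Then
\[
\frac d{d\theta}\E Y_k=\big(c_k(\theta)+o(1)\big)\frac{\lambda^{k/2}}{\sqrt{2k}},\qquad
\E_dY_k-\E_{d+1}Y_k=(1+o(1))\frac{k-2}{\sqrt{8k}}\lambda^{k/2}.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:expansion} to $F=\chi_C$. Since $D_H\chi_C=0$ unless $H\subset C$, only the $2k$ lassos that traverse $C$ contribute. For these, $a=1$ and $D_C\chi_C=1$. Lemmas~\ref{lem:gram} and~\ref{lem:weights} give $\frac d{d\theta}\E\chi_C=(c_k(\theta)+o(1))\gamma^k$. Now use $N_k\sim n^k/(2k)$, $\int_0^1c_k=1-k/2$, and Lemma~\ref{lem:kernel}.
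\end{proof}

\subsection{The fluctuations of $Y_k$}

Let $\E^{(i)}$ denote averaging over $y_i$. Let $\chi_C^\circ=\prod_{i\in V(C)}(1-\E^{(i)})\chi_C$ be the top Hoeffding component of $\chi_C$, and define $Y_k^\circ$ like $Y_k$ with $\chi_C^\circ$ in place of $\chi_C$. Write $A_H=\prod_{e\in H}A_e$.

\begin{lemma}\label{lem:var}
We have $\|\chi_C^\circ-A_C\|_2=o(p^{k/2})$ and
\[
\|Y_k-\E Y_k-Y_k^\circ\|_2^2=o(1)\,(1+\lambda^{k-1}).
\]
For fixed $m$, the joint moments of $Y_3^\circ,\dots,Y_m^\circ$ converge to those of independent standard normal variables.
\end{lemma}
\begin{proof}
\emph{Signed paths.} Let $a_j(r,\xi,\xi')$ be the expectation of $\prod(A_e-p)$ along a path with $j$ edges, given that its endpoints have inner product $r$ and marks $\xi,\xi'$. It is symmetric in the marks. Conditioning on the second vertex of the path gives
\[
a_{j+1}(r,\xi,\xi')=\E\big[a_1(s,\xi,\zeta)\,b_j(s,r,\zeta)\big],\qquad
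b_j(s,r,\zeta)=\E_z\,a_j\big(sr+\sqrt{(1-s^2)(1-r^2)}\,z,\zeta,\xi'\big).
\]
Here $s\sim f$ and $\zeta\sim\rho$, the variable $z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$, and the three are independent. For $|r|,|s|\le r_0$ we claim the following, up to negligible additive errors.
\begin{enumerate}
\item[(i)] For $j\ge1$, $b_j=b_j(0,0,0)+\tO(\gamma^j)$, and $b_j$ is $\tO(\sqrt d\gamma^j)$-Lipschitz in $r$.
\item[(ii)] For $j\ge2$, changing a mark changes $a_j$ by $\tO(\gamma^j)$, and $a_j$ is $\tO(d\gamma^j)$-Lipschitz in $r$.
\end{enumerate}
The quantity $b_1+p$ is the tail of $z$ at a point $t+O(L^6/d)$ whose derivative in $r$ is $\tO(d^{-1/2})$. So \eqref{eq:cap} gives (i) for $j=1$.

Next, (i) for $j$ implies (ii) for $j+1$. Indeed $\E|a_1|\le2p=\tO(\sqrt d\gamma)$, and $a_1(s,\xi,\zeta)-a_1(s,\tilde\xi,\zeta)$ has mean zero and $L^1$ norm $\tO(\gamma)$.

Finally, (ii) for $j$ implies (i) for $j$. We may restrict to $|z|\le r_0/2$, and then the first argument of $a_j$ is $z+O(L^6/d)$, with derivative $\tO(d^{-1/2})$ in $r$. This proves the claim.

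Since $a_j$ averages to zero over either endpoint, (ii) yields
\begin{equation}\label{eq:aj}
|a_j|=\tO(p\gamma^{j-1})\qquad(j\ge2,\ |r|\le r_0).
\end{equation}

\emph{Lower components.} Let $T\subset V(C)$ have size $1\le j<k$. We claim that
\begin{equation}\label{eq:lower}
\Var\big(\E[\chi_C\mid y_T]\big)=\tO\big(p^{j+1}\gamma^{2(k-j)}\big).
\end{equation}
For $j\ge2$ the conditional expectation is a product over the $j$ arcs into which $T$ cuts $C$. At least one arc has two or more edges, and to such arcs we apply \eqref{eq:aj}. The remaining arcs are single edges forming a forest, and each contributes a factor at most $p$ to the second moment.

For $j=1$ the conditional expectation is $\E[a_1(s,\xi,\zeta)a_{k-1}(s,\zeta,\xi)]$. By (ii) and \eqref{eq:aj}, it varies with $\xi$ by $\tO(p\gamma^{k-1})$. This proves \eqref{eq:lower}.

It follows that the part of $Y_k$ of Hoeffding order $j$ has variance
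\[
O\big(n^{2k-j}(np)^{-k}\big)\cdot\tO\big(p^{j+1}\gamma^{2(k-j)}\big)=\tO(p)\,\lambda^{k-j},
\]
which gives the second assertion by \eqref{eq:p}. By Lemma~\ref{lem:gram}, $\E A_C\sim p^k$, $\E|\chi_C|=O(p^k)$ and $\|\chi_C-A_C\|_2^2=o(p^k)$. Together with \eqref{eq:lower}, this gives the first assertion.

\emph{Moments.} Consider a product $\chi_{C_1}^\circ\cdots\chi_{C_r}^\circ$ of total length $\ell$, where the union of the cycles has $v$ vertices and $e\ge v$ edges. Its mean vanishes unless every vertex lies on at least two of the cycles, so we may assume $v\le\ell/2$.

Represent each average $\E^{(i)}$ by substituting a fresh vertex for $i$. This cannot decrease the number of distinct edges, so Lemma~\ref{lem:gram} bounds the mean by $O(p^e)$. All products of a given shape therefore contribute $O(n^vp^e(np)^{-\ell/2})$. This tends to zero unless $e=v=\ell/2$, in which case the union consists of disjoint cycles, each used exactly twice. Since $\E(\chi_C^\circ)^2\sim p^k$, these terms give the Gaussian moments.
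\end{proof}

\subsection{Concluding the proof}

By Lemma~\ref{lem:mean}, the numbers $\E_jY_k$, $L^{100}\le j\le n^4$, are strictly decreasing. Let $\hat d_k$ be the index of the one nearest to $Y_k$. If $d\le d_*$, then $\lambda_d\ge1$, and Lemma~\ref{lem:var} gives $\Var(Y_k)\le(1+o(1))\lambda_d^k$ under $P_d$. The means adjacent to $\E_dY_k$ are at distance at least $(1+o(1))(k-2)\lambda_d^{k/2}/\sqrt{8k}$ from it. Chebyshev's inequality now proves Theorem~\ref{th:threshold}(a). \qed

\section{Estimates for sums over walks}\label{sec:walks}

In this section $\lambda\le1$, so $d\ge n^c$ and $np=O(d/L)$. We consider the model $Q_\theta$ on $N=O(n)$ vertices, with $p$, $d$ and $\kappa$ unchanged.

\subsection{Moving a few inner products}

Fix all the marks and a set $S$ of $k\le2K$ vertices. Call an edge \emph{exterior} if it is not contained in $S$. Let $\E_R$ denote expectation given that $S$ has Gram matrix $R$. The next lemma says that the exterior edges hardly react when $R$ moves on the scale $\eta$.

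\begin{lemma}\label{lem:move}
Let $R$ be tame, and let $V$ be symmetric with zero diagonal and operator norm $O(\eta)$. There is $\varepsilon=O(L^{-1/2})$ such that every function $F$ of the exterior edges satisfies
\begin{align*}
\E_R|F|&\le e^{\varepsilon k}(\E_{R+V}F^2)^{1/2}+\negl\,\|F\|_\infty,\\
|\E_RF-\E_{R+V}F|&\le(e^{2\varepsilon k}-1)^{1/2}(\E_{R+V}F^2)^{1/2}+\negl\,\|F\|_\infty .
\end{align*}
\end{lemma}
\begin{proof}
We reveal additional data with an explicit density, and bound the second difference in $R$ of the logarithm of that density.

\emph{The data.} Let $\omega_0:\mathbb R\to[0,1]$ be smooth and even, vanishing exactly on $[-1,1]$, equal to $e^{-1/(u-1)}$ for $1<u<3/2$, and equal to $1$ for $u\ge2$. Put
\[
\eta'=\eta/\sqrt L,\qquad\omega(z)=\omega_0\big((z-t)/\eta'\big),\qquad J=[t-3\eta',t+3\eta'].
\]
By \eqref{eq:cap}, $p':=\int_Jf=O(p/\sqrt L)$. Given the points, declare each $l\notin S$ \emph{passive} independently with probability $\prod_{i\in S}\omega(R_{il})$, and \emph{active} otherwise. Let $a$ be the number of active vertices.

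Let $X$ be the $d\times k$ matrix of the points of $S$. Let $X'$ be its projection on the span of the active points, and let $\Sigma=X'^{\top}X'$. When $a\le d/2$ we have the polar decomposition
\begin{equation}\label{eq:polar}
X=X'+\mathsf O\,(R-\Sigma)^{1/2},
\end{equation}
where $\mathsf O$ is an orthonormal $k$-frame orthogonal to the active points. The data consist of the active set, all points outside $S$, $X'$ and $\mathsf O$. For fixed data, \eqref{eq:polar} defines points $X_i(R)$ as functions of $R$.

In polar coordinates, Lebesgue measure on $(d-a)\times k$ matrices is proportional to $(\det Q)^{(d-a-k-1)/2}\,dQ\,d\mathsf O$, where $Q$ is the Gram matrix \cite[Theorem 2.1.14]{Muirhead}. The probability that the active vertices are declared active depends on $X$ only through $X'$. So on $\{a\le d/2\}$ the data have conditional density $h(R)/g_k(R)$ with respect to a measure that does not depend on $R$, where
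\[
h(R)=\one\{R\succ\Sigma\}\det(R-\Sigma)^{(d-a-k-1)/2}\prod_{l\text{ passive}}\ \prod_{i\in S}\omega\big(\ip{X_i(R)}{X_l}\big).
\]
In the next two steps we condition on $R$ and discard events of negligible probability.

\emph{The determinant.} The variable $a$ is binomial with mean at most $Nkp'=O(dL^{-1/4})$, so $a\le d/100$. Project the active points orthogonally to the columns of $X$. The projections have norms $1-o(1)$, and their directions are independent and uniform. Recall that a $D\times a$ Gaussian matrix has least singular value at least $\sqrt D-\sqrt a-u$ with probability at least $1-e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Hence the Gram matrix of the active points is at least $\frac12\Id$. With $b_l=X^\top X_l$, this gives
\[
\Sigma\preceq2\sum_{l\text{ active}}b_lb_l^\top\preceq2\sum_{l\notin S}\sum_{i\in S}\one\{R_{il}\in J\}\,b_lb_l^\top .
\]
Given $X$ and $R_{il}\in J$, the mean of $X_lX_l^\top$ is at most $2t^2X_iX_i^\top+\Id/(d-1)$. So the mean of the right side has norm $O(Np'(L+k)/d)=o(1)$.

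After truncating the coordinates of $b_l$ at $r_0$, each entry of the right side is a sum of independent terms of size $\tO(1/d)$, with total variance $\tO(1/d)$. By Bernstein's inequality it is within $d^{-1/4}$ of its mean. Thus $\|\Sigma\|=o(1)$ and $R-\Sigma\succeq\frac12\Id$.

Consequently the second difference of $\frac{d-a-k-1}2\log\det(R-\Sigma)$ in the direction $V$ is $O(d\|V\|_F^2)=O(k/L)$. Also, by the power series of the matrix square root, the points $X_i^\pm=X_i(R\pm V)$ satisfy
\[
|X_i^\pm-X_i|=O(\eta),\qquad|X_i^++X_i^--2X_i|=O(\eta^2).
\]

\emph{The passive vertices.} Condition also on $X$, the active set and the active points. This determines $X_i^\pm$. The passive points are then independent, with density at most $2\prod_i\omega(\ip{X_i}\cdot)$ relative to the uniform measure. For $i\in S$ and passive $l$, put
\[
z=R_{il},\qquad u=\ip{X_i^+-X_i}{X_l},\qquad v=\ip{X_i^++X_i^--2X_i}{X_l}.
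\]
Outside a negligible event, all these pairs satisfy
\begin{equation}\label{eq:trunc}
\omega(z)\ge e^{-L^4},\qquad u=\tO(1/d),\qquad v=\tO(d^{-3/2}).
\end{equation}
Let $\varphi=-\log\omega$. The first condition means $|z-t|\ge(1+L^{-4})\eta'$, so $\varphi^{(j)}=\tO(d^{j/2})$ for $j\le3$ within distance $\tO(1/d)$ of $z$. Taylor's formula gives
\[
\varphi(z+u)+\varphi(z-u+v)-2\varphi(z)\le\one\{z\in J\}\Big(|\varphi'(z)v|+|\varphi''(z)|u^2+\tO(d^{-3/2})\Big).
\]
Under \eqref{eq:trunc} the right side is $\tO(1/d)$.

To bound its mean, note that $\omega|\varphi'|=O(1/\eta')$ and $\omega|\varphi''|=O(1/\eta'^2)$. For a uniform point $X_l$ conditioned on $z\in J$, we have $\E|v|=O(\eta^2t)$ and $\E u^2=O(\eta^2/d)$. The latter uses $\ip{X_i^+-X_i}{X_i}=-\frac12|X_i^+-X_i|^2$. So the mean is $O(p'L/d)$, and the sum of the means over $i$ and $l$ is $O(k/\sqrt L)$.

The contributions of different $l$, truncated by \eqref{eq:trunc}, are independent, nonnegative and $\tO(1/d)$. By Chernoff's bound their sum is also $O(k/\sqrt L)$.

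\emph{Conclusion.} We have found a set $\Omega$ of data, of probability $1-\negl$ given $R$, on which
\[
h(R)^2\le e^{2\varepsilon k}\,h(R+V)\,h(R-V).
\]
On $\Omega$ the points $X_i$ and $X_i^+$ produce the same exterior edges. Indeed, inner products with active points do not change, while those with passive points start at distance at least $\eta'$ from $t$ and move by $\tO(1/d)$.

Let $\Lambda$ be $\one_\Omega$ times the ratio of the densities of the data at $R$ and at $R+V$. Then $\E_RF=\E_{R+V}[\Lambda F]+\negl\,\|F\|_\infty$. Since $g_k$ is log-concave,
\[
\E_{R+V}\Lambda^2=\frac{g_k(R+V)}{g_k(R)^2}\int_\Omega\frac{h(R)^2}{h(R+V)}
\le e^{2\varepsilon k}\,\frac{g_k(R+V)\,g_k(R-V)}{g_k(R)^2}\le e^{2\varepsilon k}.
\]
Both claims follow from the Cauchy--Schwarz inequality and $\E_{R+V}\Lambda=1-\negl$.
\end{proof}

We use this to spread out the Dirac masses in \eqref{eq:palm}. For fixed $B\ge2$ put
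\[
\psi_e=\frac{\one\{p/B<U_e\le q_e\}}{q_e-p/B}-\frac{\one\{q_e<U_e\le Bp\}}{Bp-q_e},\qquad\psi_H=\prod_{e\in H}\psi_e .
\]
Then
\begin{equation}\label{eq:psi}
\int|\psi_e|\,dU_e=2,\qquad\int\psi_e^2\,dU_e\sim\frac{B+1}{B-1}\cdot\frac1p,\qquad\int\Big(\psi_e-\frac{A_e}p\Big)^2dU_e=O\Big(\frac1{Bp}\Big),
\end{equation}
with an absolute constant in the last bound. From now on the marks are random again.

\begin{lemma}\label{lem:local}
Let $H$ be a graph on $S$ with maximum degree at most $3$. Suppose that $|w|\le e^{O(L^3)}$, and that $|w|\le\bar w$ for tame $R$, where $\bar w$ depends only on the marks. For a function $F$ of the graph, let $F_*=\E[F^2\mid\text{marks},R]^{1/2}$. Then
\begin{equation}\label{eq:localbound}
|\E[w\,\partial^HF]|\le2e^{\varepsilon k}\,\E\big[\bar w\,|\psi_H|\,F_*\,\one\{R\text{ tame}\}\big]+\negl\,\|F\|_\infty .
\end{equation}
If $k$ is fixed and $w$ depends only on the marks, then
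\begin{equation}\label{eq:localasymp}
\E[w\,\partial^HF]=p^{-|H|}\E[wA_HF]+o(p^{-|H|/2})\|w\|_2\|F\|_2+\negl\,\|F\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gram} we may restrict to tame $R$, where the density of $(U_e)$ is $1+o(1)$. Fix the marks and the $U_e$ with $e\subset S$, $e\notin H$. Then $D_HF$ is a signed sum, over $H'\subset H$, of functions of the exterior edges. The term for $H'$ is obtained by declaring $H'$ present and $H\setminus H'$ absent.

In that term, move $U_e$ from $q_e$ to a uniform point of $(p/B,q_e]$ if $e\in H'$, and of $(q_e,Bp]$ if $e\in H\setminus H'$. By \eqref{eq:cap} and the degree bound, this changes $R$ by a matrix of norm $O(\eta)$. After the move, the declared edges agree with the actual ones. Summed over $H'$ with signs, the densities of the new coordinates give $\psi_H$.

The first inequality of Lemma~\ref{lem:move} now yields \eqref{eq:localbound}. For fixed $k$, the second yields
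\[
\E[w\,\partial^HF]=\E[w\psi_HF]+o(1)\,\E\big[|w\psi_H|F_*\big]+\negl\,\|F\|_\infty .
\]
Apply Cauchy--Schwarz and \eqref{eq:psi}, and let $B\to\infty$ after $n\to\infty$.
\end{proof}

\subsection{Ghost vertices}

We allow a fixed, possibly empty, set $S_0$ of \emph{roots}, carrying a fixed graph $H_0$. In the rest of this section, expectations and norms are conditional on the event
\begin{equation}\label{eq:event}
\mathcal E=\{U_e\le p\text{ for all }e\in H_0\},
\end{equation}
which has probability $(1+o(1))p^{|H_0|}$. The bound \eqref{eq:localbound} remains valid if $S\supset S_0$ and $H$ has no edge inside $S_0$, since its proof does not move those coordinates.

Let $I$ be a set of non-root vertices. For each $S\subset I$ of size $j\le K+1$, let $\nu_S$ be a linear functional on functions of the graph, defined in every model that contains $S$. We call the family \emph{degenerate} if it has two properties:
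\begin{itemize}
\item $\nu_S(F)$ is unchanged by adding vertices that $F$ does not involve, and by relabeling vertices outside $S\cup S_0$;
\item $\nu_S(F)=0$ if $F$ does not involve some vertex of $S$.
\end{itemize}
One example is $F\mapsto\E[w\,\partial^HF]$, where $H$ and $w$ live on $S\cup S_0$ and $H$ touches every vertex of $S$. Another is $F\mapsto\E[\chi_C^\circ F]$, where $V(C)=S$.

\begin{lemma}\label{lem:ghost}
Let $(\nu_S)$ be degenerate and let $M\ge2$ be a fixed integer. Suppose that $|\nu_S(F)|\le b\|F\|_2+\negl\,\|F\|_\infty$ for all $S$ and $F$ in the model on $N+(M-1)|I|$ vertices. Then, in the model on $N$ vertices,
\[
\sum_{S\subset I,\,|S|=j}|\nu_S(F)|\le\Big(1-\frac1M\Big)^{-j}\binom{|I|}j^{1/2}b\,\|F\|_2+\negl\,\|F\|_\infty .
\]
\end{lemma}
\begin{proof}
Give each $i\in I$ a group of $M$ independent vertices, the first of which is $i$ itself. For $z\in[M]^I$, let $F_z$ be $F$ evaluated on the induced graph that uses member $z_i$ of group $i$. Take $z$ uniform and put
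\[
\hat F_S=\E_z\Big[F_z\prod_{i\in S}\big(M\one\{z_i=1\}-1\big)\Big].
\]
This is the Hoeffding component of $z\mapsto F_z$ indexed by $S$, evaluated at $z_S=(1,\dots,1)$. The members of a group are exchangeable, so the mean square of this component over the graph does not depend on the point of evaluation. Orthogonality of the components therefore gives $\sum_S\|\hat F_S\|_2^2\le\|F\|_2^2$. Also $\|\hat F_S\|_\infty\le2^j\|F\|_\infty$.

By degeneracy, $\nu_S(F_z)$ equals $\nu_S(F)$ if $z_S=(1,\dots,1)$ and vanishes otherwise. Hence $\nu_S(\hat F_S)=(1-1/M)^j\nu_S(F)$. Apply the hypothesis to $\hat F_S$ and sum over $S$ using Cauchy--Schwarz.
\end{proof}

\subsection{The main estimate}

\begin{lemma}\label{lem:walks}
Fix $\delta>0$, and let $m\le K$ and $j\le m+1$. Let $\mathcal W$ be a family of pairs $(H,w)$ with the following properties.
\begin{itemize}
\item Each $H$ has $m$ edges, none inside $S_0$, has maximum degree at most $3$, and touches exactly $j$ non-root vertices.
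\item Each $w$ is a function of the marks and Gram matrix of $V(H)\cup S_0$, and satisfies \eqref{eq:wbound}.
\item Each $H$ occurs at most $2m$ times, and each set of $j$ non-root vertices carries $O(m\,j!)$ pairs.
\end{itemize}
Then, for all $|F|\le1$,
\[
\Big|\sum_{\mathcal W}\E[w\,\partial^HF]\Big|\le O(1)\,N^{j/2}\Big(\frac{(1+\delta)\gamma^2}p\Big)^{m/2}+\negl .
\]
\end{lemma}
\begin{proof}
Let $\nu_S$ be the part of the sum whose non-root vertex set is $S$. Put $k=j+|S_0|$ and $b_0=(1+o(1))\frac{B+1}{B-1}$. Consider two of its graphs $H,H'$ with $|H'\setminus H|=i$. By Lemma~\ref{lem:gram} and \eqref{eq:psi},
\[
\E\big[|\psi_H\psi_{H'}|\one\{R\text{ tame}\}\,\big|\,\text{marks}\big]\le2(b_0/p)^{m-i}4^i\le2(b_0/p)^m(4p)^i .
\]
For given $H$ there are at most $(mk^2)^i$ such graphs $H'$, and $pmk^2=o(1)$ by \eqref{eq:p}. So, given the marks, the sum of $|\psi_H|$ over the pairs on $S$ has second moment $O(m^2j!)(b_0/p)^m$ on the tame set.

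By \eqref{eq:localbound}, \eqref{eq:wbound} and Cauchy--Schwarz, in any model on $O(n)$ vertices,
\[
|\nu_S(F)|\le O(m^3)\sqrt{j!}\,\big((1+o(1))\,b_0\gamma^2/p\big)^{m/2}\|F\|_2+\negl\,\|F\|_\infty .
\]
Apply Lemma~\ref{lem:ghost} with $I$ the set of all non-root vertices. Choose $B$ and $M$ so that $\frac{B+1}{B-1}(1-1/M)^{-2}<1+\delta$. The remaining slack absorbs the factor $m^3$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

When $\lambda$ stays below $1$, Lemma~\ref{lem:walks} shows that only lassos of bounded length matter in \eqref{eq:expansion}. Their weights \eqref{eq:wasymp} still involve the marks, and we remove this dependence first.

\subsection{Averaging out the marks}

\begin{lemma}\label{lem:marks}
Fix $\delta>0$, a graph $H_0$ on $S_0=[k]$, and $a\in[k]$. Let $\phi=\xi_1\xi_a-\E\xi_1\xi_a$. In the model on $N\in[n,2n]$ vertices with $N\gamma^2/p\le1-\delta$, every function $F$ of the graph satisfies
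\[
\E[\phi A_{H_0}F]=o(p^{|H_0|/2})\|F\|_2 .
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz it suffices to show that $\E[\phi\mid G]\to0$ in $L^2$, conditionally on $A_{H_0}=1$. By Lemma~\ref{lem:gram}, $\phi$ has a bounded fourth moment under this conditioning. So convergence in $L^1$ is enough, which means $\E[\phi F\mid A_{H_0}=1]=o(1)$ for all $|F|\le1$.

The same lemma shows that $\{A_{H_0}=1\}$ and the event $\mathcal E$ of \eqref{eq:event} differ by a set of probability $o(\P(\mathcal E))$. It also shows that, given $\mathcal E$, the graph on $S_0$ equals $H_0$ with probability $1-o(1)$. It is therefore enough to prove $\E[\phi F\mid\mathcal E]=o(1)$ when $|F|\le1$ and $F$ ignores the edges inside $S_0$.

The event $\mathcal E$ is independent of the marks, and $\phi$ has mean zero in $\xi_1$. Let $\alpha_1=\mathcal S\phi$, with $\mathcal S$ acting on $\xi_1$. By \eqref{eq:stein}, $\alpha_1=O(\Xi)$. Integration by parts in $\xi_1$ gives
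\[
\E[\phi F\mid\mathcal E]=\sum_{l\notin S_0}\E\big[\alpha_1\theta\,\partial_1\kappa(\xi_1,\xi_l)\,\partial^{(1,l)}F\,\big|\,\mathcal E\big].
\]
These weights have the form \eqref{eq:form}. The first identity of Lemma~\ref{lem:ibp} integrates only over the last vertex of a path, so it also holds given $\mathcal E$.

Iterate it, stopping a walk when it reaches a root or one of its earlier vertices, and in any case after $K$ steps. The recursions in Lemma~\ref{lem:weights} give \eqref{eq:wbound} for these walks as well. A walk stopped in the first way has $m$ edges and $m-1$ non-root vertices, for some $m\le K$. The other walks have $K$ edges and $K$ non-root vertices. By Lemma~\ref{lem:walks}, the total is at most
\[
O(N^{-1/2})\sum_{m\le K}(1-\delta^2)^{m/2}+O(1)(1-\delta^2)^{K/2}+\negl=o(1).\qedhere
\]
\end{proof}

\subsection{The score of the interpolation}

\begin{lemma}\label{lem:score}
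Fix $\delta\in(0,1)$. There are numbers $\epsilon_m\to0$ such that, if $\lambda\le1-\delta$, then for every fixed $m\ge3$ and all $|F|\le1$,
\[
\Big|\frac d{d\theta}\E F-\sum_{k=3}^m\frac{c_k(\theta)\lambda^{k/2}}{\sqrt{2k}}\Cov(F,Y_k)\Big|\le\big(\epsilon_m+o(1)\big)\lambda^{3/2}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:walks}, without roots, to \eqref{eq:expansion}. The lassos with $k$ edges contribute $O(((1+\delta)\lambda)^{k/2})$, and the sum of this over $k>m$ is at most $\epsilon_m\lambda^{3/2}$. The paths contribute $O(\sqrt n\,((1+\delta)\lambda)^{K/2})=o(\lambda^{3/2})$. Negligible terms are also $o(\lambda^{3/2})$, since $\lambda\ge n^{-4}$.

Now fix $k\le m$. For $|S|=k$ put
\[
\nu_S(F)=\sum_{\text{lassos }\sigma\text{ spanning }S}\E[w_\sigma\partial^\sigma F],\qquad
\nu_S^\circ(F)=c_k(\theta)\Big(\frac\gamma p\Big)^k\sum_{V(C)=S}\E[\chi_C^\circ F].
\]
Work in the model on $N=n+\lfloor\delta n\rfloor$ vertices, where $N\gamma^2/p\le1-\delta^2$. In the term of the lasso $(1,\dots,k,a)$, with edge set $H$, make four replacements in turn.
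\begin{enumerate}
\item Replace $w_\sigma$ by $\frac12\gamma^k(\theta^{k-1}-\theta^a)\xi_1\xi_a$, using \eqref{eq:wasymp} and \eqref{eq:localbound}.
\item Replace $\partial^HF$ by $p^{-k}A_HF$, using \eqref{eq:localasymp}.
\item Replace $\xi_1\xi_a$ by $\one\{a=1\}$, using Lemma~\ref{lem:marks} and $\E\xi_1^2=1+o(1)$. Only cycles remain, each traversed in $2k$ ways.
\item Replace $A_C$ by $\chi_C^\circ$, using Lemma~\ref{lem:var}.
\end{enumerate}
Each replacement costs $o((\gamma^2/p)^{k/2})\|F\|_2+\negl\,\|F\|_\infty$, and together they turn $\nu_S$ into $\nu_S^\circ$.

The family $\nu_S-\nu_S^\circ$ is degenerate. Apply Lemma~\ref{lem:ghost} with $M=2$ and any $I\subset[n]$ of size $\lfloor\delta n\rfloor$. In the model on $n$ vertices it gives
\[
\sum_{S\subset I}|\nu_S(F)-\nu_S^\circ(F)|=o(\lambda^{k/2}).
\]
A uniformly random $I$ contains a given $S$ with probability $\delta^k+o(1)$, so the same bound holds for the sum over all $S$. Finally,
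\[
\sum_S\nu_S^\circ(F)=(1+o(1))\frac{c_k(\theta)\lambda^{k/2}}{\sqrt{2k}}\,\E[Y_k^\circ F],
\]
and $\E[Y_k^\circ F]=\Cov(F,Y_k)+o(1)$ by Lemma~\ref{lem:var}.
\end{proof}

\subsection{Concluding the proofs}\label{sec:conclude}

Extend $\lambda_s=d_*/s$ to real $s$. Then
\begin{equation}\label{eq:mu}
\mu_k(d)-\mu_k(d')=\frac{k-2}{\sqrt{8k}}\int_d^{d'}\lambda_s^{k/2}\,ds .
\end{equation}
By \cite[Theorem 1(c)]{BDER}, $\TV(P_j,P_\infty)\to0$ uniformly in $p$ when $j/n^3\to\infty$. Also $\Delta(j,\infty)=o(1)$ for $j\ge n^4$. In both proofs below we may therefore replace any dimension larger than $n^4$ by $n^4$.

\begin{proof}[Proof of Theorem~\ref{th:LR}]
Choose $\delta>0$ with $\lambda_d\le1-\delta$ for large $n$. By \eqref{eq:mu} with $k=3$, the sum $\sum_{d\le j<d'}\lambda_j^{3/2}$ is bounded.

Concatenate the interpolations for $j=d,\dots,d'-1$ into a family $(Q^s)_{d\le s\le d'}$, where $s=j+\theta$ and $Q^j=P_j$ at the integers. The jumps at the integers have negligible total size. Fix $m$, and define vectors indexed by $3\le k\le m$:
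\[
Z_k=Y_k-\E_dY_k,\qquad v_k(d)=0,\qquad\dot v_k(j+\theta)=\frac{c_k(\theta)\lambda_j^{k/2}}{\sqrt{2k}} .
\]
Then $|v_k(s)|\le C\sqrt k\,(1-\delta)^{k/2}$. Here and below $C$ does not depend on $m$. By Lemma~\ref{lem:mean}, the mean of $Z$ under $Q^s$ is $v(s)+o(1)$. By \eqref{eq:mu}, $v_k(d')=\mu_k(d')-\mu_k(d)+o(1)$.

Taking the supremum over $F$ in Lemma~\ref{lem:score} and integrating, we get
\begin{equation}\label{eq:L1}
\int_d^{d'}\sum_G\big|\dot Q^s(G)-\ip{\dot v(s)}{Z(G)-v(s)}\,Q^s(G)\big|\,ds\le C\epsilon_m+o(1).
\end{equation}
Let $\Lambda_s=\exp(\ip{v(s)}Z-|v(s)|^2/2)$. The expression inside the absolute value in \eqref{eq:L1} equals $\Lambda_s\frac d{ds}(Q^s/\Lambda_s)$.

For fixed $b\ge1$, let $\Omega=\{|Z_k|\le bk\text{ for }3\le k\le m\}$. On $\Omega$ we have $|\log\Lambda_s|\le Cb$ for all $s$. Hence
\[
\sum_{G\in\Omega}\Big|\frac{P_{d'}(G)}{\Lambda_{d'}(G)}-P_d(G)\Big|\le e^{Cb}\big(C\epsilon_m+o(1)\big).
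\]
By Lemma~\ref{lem:var} and Chebyshev's inequality, $P_d(\Omega^c)\le b^{-2}+o(1)$.

Let $n$, then $m$, then $b$ tend to infinity. We find that $\log(P_{d'}/P_d)-\log\Lambda_{d'}\to0$ in $P_d$-probability. By \eqref{eq:mu}, the terms $k>m$ of $\Delta(d,d')^2$ have a sum that tends to zero uniformly in $n$, so $|v(d')|^2\to\Delta_0^2$ in the same iterated limit. By Lemma~\ref{lem:var}, $Z$ converges to a standard normal vector for each fixed $m$. Both assertions now follow for $m$ growing slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:TV}]
It suffices to treat sequences along which $\lambda_d\to\lambda_0\in[0,\infty]$ and $\Delta(d,d')\to\Delta_0\in[0,\infty]$.

Suppose that $\lambda_0<1$ and $\Delta_0<\infty$. The preceding proof applies, including when $\Delta_0=0$. With $\mathcal Z$ standard normal, it gives
\[
\TV(P_d,P_{d'})=\E_d\big(1-P_{d'}/P_d\big)_+\to\E\big(1-e^{\Delta_0\mathcal Z-\Delta_0^2/2}\big)_+=2\Phi(\Delta_0/2)-1 .
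\]

Suppose that $\lambda_0<1$ and $\Delta_0=\infty$. By \eqref{eq:mu}, $\Delta(d,d')=O(\mu_3(d)-\mu_3(d'))$. So the means of $Y_3$ under the two laws drift infinitely far apart, by Lemma~\ref{lem:mean}. The variances stay bounded, by Lemma~\ref{lem:var}. Thus $\TV(P_d,P_{d'})\to1$.

Suppose finally that $\lambda_0\ge1$. Then $\Delta_0^2\ge(k-2)^2/(8k)$ for every $k$ by \eqref{eq:mu}, so $\Delta_0=\infty$. For fixed $k$, the means of $Y_k$ differ by at least $(1+o(1))(k-2)\lambda_d^{k/2}/\sqrt{8k}$, and both variances are at most $(1+o(1))\lambda_d^k$. Chebyshev's inequality gives
\[
\liminf\TV(P_d,P_{d'})\ge1-\frac{64k}{(k-2)^2},
\]
and we let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}(b)]
By \eqref{eq:mu} and dominated convergence, $\Delta(d,d+1)^2\to\mathcal I(\lambda)$. Theorem~\ref{th:TV} gives the limit of the total variation distance. By Theorem~\ref{th:LR}, the likelihood ratio converges in law to a positive variable with mean one. Mutual contiguity follows from Le Cam's first lemma.
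\end{proof}

\end{document}
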